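\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\bi}{\mathbf i}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Averaged Drifts and a Dimension Threshold for Fast-Slow SDEs]
{Optimal Regularity of the Averaged Drift and a Sharp Dimension Threshold for the ODE Method in Dissipative Fast-Slow SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

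\begin{document}

\begin{abstract}
We consider fast-slow SDEs with smooth coefficients whose derivatives are bounded, no noise in the slow equation, and a possibly degenerate fast equation that is $p$-dissipative in the sense of Kassing and Miwa, $p\ge2$. We prove that the averaged drifts of such systems are exactly the vector fields of class $C_b^r$ for some $r>p$. When the averaged ODE is a gradient flow on $\R^d$, this leads to a threshold at $d=p+1$. For $d\le p+1$, every bounded asymptotic pseudo-trajectory approaches the critical set. For every $d>p+1$ and $0<q<(d-p)/(2d-2)$, we construct a system whose own slow variable violates this conclusion. With scale separation $\eps_t=(t_0+t)^{-q}$, $t_0$ large, and a suitable initial condition, it is with probability close to one a bounded asymptotic pseudo-trajectory that circles forever along a closed curve through non-critical points. For $p>4$ and large $d$, there are such examples satisfying all hypotheses of the almost sure averaging result of Kassing and Miwa.
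\end{abstract}

\maketitle

\section{Introduction}

A system with two time-scales is usually studied through a simpler equation, obtained by integrating the drift of the slow component against the equilibrium law of the fast one. For diffusions, this idea goes back to Khasminskii \cite{Kh}. In stochastic optimization, the separation of the scales often grows along a single run and the averaged equation is a gradient flow. One then hopes to conclude that the slow variable approaches the critical points of the objective. The standard tool for this step is the \emph{ODE method}; see \cite{BH,Be}.

Kassing and Miwa \cite{KM} recently developed this method for the system
\begin{equation}\label{eq:system}
\begin{cases}
dX_t=f(X_t,Y_t)\,dt,\\
dY_t=\eps_t^{-1}g(X_t,Y_t)\,dt+\eps_t^{-1/2}\sigma(X_t,Y_t)\,dW_t,
\end{cases}
\end{equation}
with $\eps_t\to0$. They replace ellipticity by a contraction condition called $p$-dissipativity. From it they derive that the averaged drift $\bar f$ is $C^1$ and that the Poisson corrector is $C^{1,2}$. They conclude that $X$ is almost surely an asymptotic pseudo-trajectory of the averaged ODE if $\eps_t=O(t^{-q})$ with $q>2/p$. They also show that the limit of $X$, \emph{if it exists}, is a zero of $\bar f$. In both of their applications, $\bar f$ is a gradient.

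We determine how far two parts of this theory can be taken. How regular is $\bar f$ if the coefficients are as smooth as one likes? And if $\bar f$ is a gradient, must all limit points of a bounded slow variable be critical? Both answers are governed by $p$.

Sufficient conditions for the regularity of $\bar f$ or of the corrector are known for non-degenerate noise \cite{PV}, for contractive drifts with additive fractional noise \cite[Section~4.4]{LS}, and for degenerate diffusions \cite{KM,Dini}. In the opposite direction, Fu \cite{Fu} showed that stationary averages of affine iterated function systems that contract only on average can fail to be differentiable in a parameter. We are not aware of an earlier description of the set of all averaged drifts.

The role of smoothness in the ODE method is classical. Convergence to the critical set follows from the Morse--Sard theorem \cite{Mo,Be}; see \cite{TD} for quantitative versions. Starting from Whitney's example \cite{Wh}, Hurley \cite{Hu} found a gradient flow of low regularity with non-critical chain recurrent points. R\'ios-Zertuche \cite{RZ} constructed a Lipschitz objective with a subgradient sequence that repeatedly climbs a Whitney arc and descends along another arc. Our limit set has the same shape. The new difficulty is that the coefficients of \eqref{eq:system} are smooth and independent of time. The system itself has to produce both the rough objective and the errors that carry $X$ uphill.

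We use the following setting. The slow variable takes values in $\R^d$, the fast variable and the Brownian motion $W$ take values in $\R^{d'}$, and $(\eps_t)_{t\ge0}$ is positive, continuous, non-increasing, and tends to zero. We call the system \emph{smooth} if it satisfies the next assumption, which is stronger than \cite[Assumption~1.1]{KM}.

\begin{assumption}\label{assu:smooth}
The functions $f,g,\sigma$ are $C^\infty$, each of their derivatives of order at least one is bounded, and $f(\cdot,0)$, $g(\cdot,0)$, $\sigma(\cdot,0)$ are bounded.
\end{assumption}

\begin{definition}[{\cite[Definition~1.3]{KM}}]
For $p\ge2$, the system is \emph{$p$-dissipative} if there is a $\beta>0$ such that, for all $x,y_1,y_2$,
\[
\langle y_1-y_2,g(x,y_1)-g(x,y_2)\rangle+\tfrac{p-1}{2}|\sigma(x,y_1)-\sigma(x,y_2)|_F^2\le-\beta|y_1-y_2|^2 ,
\]
where $|\cdot|_F$ is the Frobenius norm.
\end{definition}

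Let $\hat Y^{x,y}$ solve the frozen equation $d\hat Y=g(x,\hat Y)\,dt+\sigma(x,\hat Y)\,dW$ with $\hat Y_0=y$. For a smooth $p$-dissipative system, it has a unique invariant law $\mu_x$, whose $p$-th moment is bounded in $x$. The \emph{averaged drift} $\bar f(x)=\int f(x,y)\,\mu_x(dy)$ is bounded and Lipschitz, and
\begin{equation}\label{eq:mixing}
|\bar f(x)-\E f(x,\hat Y^{x,y}_t)|\le Ce^{-\beta t}(1+|y|);
\end{equation}
see \cite[Lemmas~5.5 and~5.7]{KM} and the proof of the latter. The \emph{corrector} is $\Phi(x,y)=\int_0^\infty(\bar f(x)-\E f(x,\hat Y_t^{x,y}))\,dt$. Denote the flow of $\bar f$ by $\mathbf x_t$. A continuous curve $(x_t)_{t\ge0}$ is an \emph{asymptotic pseudo-trajectory} if $\sup_{h\in[0,T]}|x_{t+h}-\mathbf x_h(x_t)|\to0$ as $t\to\infty$, for every $T>0$.

For non-integer $r>0$, the space $C_b^r$ consists of the functions whose derivatives of orders $0,\dots,\lfloor r\rfloor$ are bounded, those of top order being uniformly H\"older continuous with exponent $r-\lfloor r\rfloor$. Our main results are the following.

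\begin{theorem}\label{th:drifts}
Let $p\ge2$ and $F\colon\R^d\to\R^d$. The following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is the averaged drift of a smooth $p$-dissipative system, for some $d'$.
\item[(ii)] $F\in C_b^r$ for some non-integer $r>p$.
\end{enumerate}
Under {\rm(ii)}, one can take $d'=2d+1$, $f$ bounded, and a fast equation that is affine in $y$ and depends only on $d$, $p$ and $r$.
\end{theorem}

\begin{theorem}\label{th:threshold}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] Let $d\le p+1$, and consider a smooth $p$-dissipative system with $\bar f=-\nabla V$. Along every bounded asymptotic pseudo-trajectory, $\nabla V$ tends to zero and $V$ converges.
\item[(ii)] Let $d>p+1$ and $0<q<\frac{d-p}{2(d-1)}$. There are a smooth $p$-dissipative system with $d'=d+6$, a compactly supported $V$ with $\bar f=-\nabla V$, and a simple closed curve $\Gamma$ with the following properties. The curve contains non-critical points of $V$, and $V(\Gamma)=[0,1]$. For every $\delta>0$ and all sufficiently large $t_0$, there is a deterministic initial condition such that, for $\eps_t=(t_0+t)^{-q}$,
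\[
\P\big(X\text{ is a bounded asymptotic pseudo-trajectory with limit set }\Gamma\big)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

The condition on the dimension is thus exact for every real $p\ge2$. We do not claim that the range of $q$ is optimal, although some upper bound is necessary; see Remark~\ref{rem:fast}.

\section{Regularity of the Corrector and Convergence of the Slow Variable}

We collect the consequences for the results of \cite{KM}. The first gives the optimal local form of \cite[Lemmas~5.11--5.13]{KM} for smooth coefficients.

\begin{corollary}
For every smooth $p$-dissipative system, $\Phi$ is locally of class $C^r$ in $(x,y)$ for some $r>p$. For every $r'>p$, there is a smooth $p$-dissipative system for which neither $\bar f$ nor $\Phi$ is of class $C^{r'}$ on any non-empty open set.
\end{corollary}

\begin{proof}
The first statement is part of Lemma~\ref{lem:regularity}. For the second, take a non-integer $r\in(p,r')$. The Weierstrass field $F(x)=\sum_{n\ge0}2^{-nr}\cos(2^nx_1)e_1$ lies in $C_b^r$ and is nowhere locally $C^{r'}$ \cite{Ha}. Realize it by Theorem~\ref{th:drifts}. The frozen generator $\mathcal L_x$ satisfies $\mathcal L_x\Phi=f-\bar f$ by \cite[Lemma~5.8]{KM}. Hence, for every test function $\varphi$ with integral one,
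\[
\bar f(x)=\int f(x,y)\varphi(y)\,dy-\int\Phi(x,y)\,\mathcal L_x^*\varphi(y)\,dy .
\]
If $\Phi$ were $C^{r'}$ on some open set, the same would therefore be true of $\bar f$.
\end{proof}

Next, in low dimension, the convergence of $X$ assumed in \cite[Corollary~2.3]{KM} can be replaced by boundedness when $\bar f$ is a gradient. In high dimension it cannot.

\begin{corollary}\label{cor:convergence}
Consider the smooth $p$-dissipative systems with $\bar f=-\nabla V$, a deterministic initial condition, and $\eps_t=O(t^{-q})$ for some $q>2/p$.
\begin{enumerate}
\item[(i)] If $d\le p+1$, then $\nabla V(X_t)\to0$ and $V(X_t)$ converges, almost surely on $\{\sup_t|X_t|<\infty\}$.
\item[(ii)] If $p>4$ and $d>(p^2-4)/(p-4)$, for instance $p=8$ and $d=16$, then for every $\delta>0$ there is such a system for which, with probability at least $1-\delta$, $X$ is bounded and both conclusions fail.
\end{enumerate}
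\end{corollary}

\begin{proof}
By \cite[Corollary~2.2]{KM}, $X$ is almost surely an asymptotic pseudo-trajectory, so (i) follows from Theorem~\ref{th:threshold}(i). The hypothesis of (ii) implies $d>p+1$ and $\frac2p<\frac{d-p}{2(d-1)}$. Apply Theorem~\ref{th:threshold}(ii) with $q$ between these two numbers.
\end{proof}

\begin{remark}\label{rem:fast}
If $q>1$ in Corollary~\ref{cor:convergence} and $V$ is bounded below, a standard argument gives $\nabla V(X_t)\to0$ almost surely in every dimension. Put $\Psi=\langle\nabla V,\Phi\rangle$. By It\^o's formula and the Poisson equation, up to a martingale,
\[
d\big(V(X_t)-\eps_t\Psi(X_t,Y_t)\big)=-|\nabla V|^2dt-\eps_tD_x\Psi\,f\,dt-\Psi\,d\eps_t .
\]
Here $|\Psi|+|D_x\Psi|\le C(1+|y|)$, $|D_y\Psi|\le C$ and $\sup_t\E|Y_t|^2<\infty$ by \cite[Lemmas~5.6, 5.7, 5.11, 5.13]{KM}. Hence $\E\int_0^\infty|\nabla V(X_t)|^2dt<\infty$. If $|\nabla V(X_{t_n})|\ge c>0$ for some $t_n\to\infty$, the pseudo-trajectory property gives $|\nabla V(X_t)|\ge c/2$ on intervals $[t_n,t_n+h]$ of fixed length for large $n$, so the integral would diverge.
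\end{remark}

\section{Applications}

\subsection*{Noise that does not depend on the fast variable}
If $\sigma=\sigma(x)$, a $2$-dissipative system is $p$-dissipative for every $p$. This is the situation of the heavy ball method and of the energy-based models in \cite[Section~3]{KM}. Whenever their coefficients satisfy Assumption~\ref{assu:smooth}, Corollary~\ref{cor:convergence}(i) applies in every dimension and for every $q>0$.

\subsection*{A sharp bound on multiplicative noise}
Let $d\ge4$ and suppose that a smooth system with $\bar f=-\nabla V$ satisfies
\begin{equation}\label{eq:constants}
\begin{split}
\langle y_1-y_2,g(x,y_1)-g(x,y_2)\rangle&\le-\beta_0|y_1-y_2|^2,\\
|\sigma(x,y_1)-\sigma(x,y_2)|_F&\le L_\sigma|y_1-y_2| .
\end{split}
\end{equation}
If $(d-2)L_\sigma^2<2\beta_0$, the system is $(d-1)$-dissipative and Theorem~\ref{th:threshold}(i) applies. The constant $2$ cannot be increased. Indeed, the systems constructed for Theorem~\ref{th:threshold}(ii) have $L_\sigma^2<2/(p-1)$ and $\beta_0$ arbitrarily close to $1$, and $p$ may be taken arbitrarily close to $d-1$.

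\section{Proof of the main results}\label{sec:proofs}

Both constructions use the same device. Fix $\kappa>p$ and put $\varsigma=\sqrt{2/(\kappa-1)}$, so that $\frac{p-1}2\varsigma^2<1$. We write $\tau$ for time on the fast scale. Let $W^1,W^2$ be independent two-sided scalar Brownian motions. Given a vector-valued \emph{input} $I_\tau$ and a \emph{gate} $a_\tau\in[0,1]$, consider
\begin{equation}\label{eq:amp}
dM=(aI-M)\,d\tau+\varsigma M\,dW^2,\qquad dZ=(a-Z)\,d\tau+\varsigma Z\,dW^2 .
\end{equation}
Fix a smooth $\omega\colon\R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The gate will be either $a\equiv1$ or $a=\omega(P)$. Here $P=U^2-U^3$, and $U$ is the stationary solution of
\begin{equation}\label{eq:U}
dU^1=-U^1d\tau+dW^1,\quad dU^2=(U^1-U^2)\,d\tau,\quad dU^3=(U^2-U^3)\,d\tau .
\end{equation}
In both cases $Z$ denotes the stationary solution
\begin{equation}\label{eq:Z}
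Z_\tau=\int_{-\infty}^\tau\cE_{\tau',\tau}\,a_{\tau'}\,d\tau',\qquad
\cE_{\tau',\tau}=e^{-(1+\varsigma^2/2)(\tau-\tau')+\varsigma(W^2_\tau-W^2_{\tau'})}.
\end{equation}

The two equations in \eqref{eq:amp} share their noise, so $M=ZI$ is a solution when $I$ is constant. The input is thus magnified by the factor $Z$, which has a power tail as in \cite{Ke,Du}. On the event $Z\ge2^n$, a smooth function of $(M,Z)$ can resolve $I$ at scale $2^{-n}$. To compensate for the rarity of this event, we use the weights
\[
w_n(z)=\omega(2^{-n}z)/\pi_n,\qquad\pi_n=\E\,\omega(2^{-n}Z_0),\qquad n\ge0 .
\]
They satisfy $\E w_n(Z_0)=1$, and Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:pi}
2^{-n(\kappa+o(1))}\le\pi_n\le C2^{-np}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:drifts}]
That (i) implies (ii) is shown in Lemma~\ref{lem:regularity}. Let $F\in C_b^r$, and choose $\kappa\in(p,r)$ and $a\equiv1$. As the frozen fast equation take \eqref{eq:amp} with
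\[
I(x)=(\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d).
\]
Its coefficients satisfy Assumption~\ref{assu:smooth}, it is $p$-dissipative with $\beta=1-\frac{p-1}2\varsigma^2$, and $\mu_x$ is the law of $(Z_0I(x),Z_0)$.

The Littlewood--Paley decomposition of a $C_b^r$ function (see \cite[Chapter~VI, \S5.3]{St}) gives
\[
F=\sum_{n\ge0}F^{(n)},\qquad|D^mF^{(n)}|\le C_m2^{n(m-r)}\quad(m,n\ge0).
\]
Since $I$ embeds a neighborhood of $[-1,1]^d$, there is a $\Theta_0\in C_c^\infty(\R^{2d};\R^d)$ with $\Theta_0(I(x))=x$ on this cube. For $l\in\Z^d$, put $\Theta_l=\Theta_0\circ O_l$, where $O_l$ is the rotation with $O_lI(x)=I(x-l)$. Take a smooth $\varphi$ supported in $[-1,1]^d$ with $\sum_l\varphi(x-l)=1$, and define
\[
f(x,M,Z)=\sum_{l\in\Z^d}\varphi(x-l)\sum_{n\ge0}w_n(Z)\,F^{(n)}\big(l+\Theta_l(M/Z)\big),
\]
which is understood to be zero for $Z\le1$. By Lemma~\ref{lem:calculus} with $s=r$, the inner sum and each of its derivatives are bounded, uniformly in $l$. Hence $f$ is bounded and satisfies Assumption~\ref{assu:smooth}. Under $\mu_x$ we have $l+\Theta_l(M/Z)=x$ whenever $\varphi(x-l)\ne0$. Therefore
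\[
\bar f(x)=\sum_n\E[w_n(Z_0)]\,F^{(n)}(x)=F(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}(i)]
By Theorem~\ref{th:drifts}, $V$ is of class $C^{r+1}$ with $r+1>d$. The critical values of a $C^d$ function on $\R^d$ form a null set \cite{Mo}. The limit set of a bounded asymptotic pseudo-trajectory is internally chain transitive \cite[Theorem~5.7]{Be}. If the values of a strict Lyapunov function at the equilibria have empty interior, then such a set consists of equilibria and the function is constant on it \cite[Proposition~6.4]{Be}. Both claims follow.
\end{proof}

For part (ii), we add a small oscillation to the slow variable. The fast variables measure its amplitude and so learn the current value of $\eps_t$. They use it to add a drift that is invisible in the frozen equilibrium. This drift holds $X$ at a small distance from a Whitney arc and moves it along the arc.

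\begin{proof}[Proof of Theorem~\ref{th:threshold}(ii)]
Choose $p<\kappa<s<r<d-1$ such that
\begin{equation}\label{eq:exponents}
q\,(d-1+r+s-p)<\gamma:=1+r-s .
\end{equation}
This is possible because, as $s\downarrow p$ and $r\uparrow d-1$, the inequality becomes $2q(d-1)<d-p$. Note that $1<\gamma<d-2$, $q<1/2$ and $qs<\gamma$. Fix a smooth even function $\chi$ that is non-increasing on $[0,\infty)$, equals $1$ on $[0,1/2]$, and vanishes on $[3/4,\infty)$. Write $x=(x_1,x')\in\R\times\R^{d-1}$.

\smallskip
\underline{Step 1: The landscape.}
Lemma~\ref{lem:landscape} provides a solid torus $\cT\subset\R^d$ and a homeomorphism
\[
(\theta,u)\colon\cT\to(\R/L\Z)\times\{u\in\R^{d-1}:|u|\le2\}.
\]
Put $R=|u|$, $\Gamma=\{R=0\}$ and $\cT^*=\{0<R<1\}$. The lemma also provides $V\in C_c^1(\R^d)$ with $V(\Gamma)=[0,1]$, a decomposition $-\nabla V=F_0+F_1$, and a vector field $b$ on $\cT^*$, with the following properties.
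\begin{enumerate}
\item[(G1)] $F_0\in C_c^\infty$, $F_0=|F_0|e_1$, and $F_0\not\equiv0$ on $\Gamma$. Near the support of $F_0$ one has $(\theta,u)=(x_1,x')$.
\item[(G2)] $F_1$ vanishes outside $\{0<R\le3/4\}$. On $\cT^*$, the functions $\theta,R,F_1,b$ are smooth, $|\nabla\theta|\ge cR^{d-1}$, and for all $m\ge0$
\[
|D^mR|\le C_mR^{1-m},\qquad|D^mF_1|\le C_mR^{r-m},\qquad|D^mb|\le C_mR^{-m}.
\]
\item[(G3)] There is a $\nu_+\ge2^d$ such that, on $\{0<R<1/2\}$, the field $J_\nu=R^{-r}F_1+\nu b$ satisfies
\begin{align*}
\langle\nabla R,J_\nu\rangle&\le-1&&\text{for }0\le\nu\le2,\\
\langle\nabla R,J_\nu\rangle&\ge1&&\text{for }\nu\ge\nu_+,\\
\langle\nabla\theta,J_\nu\rangle&\ge|\nabla\theta|&&\text{for }\nu\ge2^{-d}.
\end{align*}
\end{enumerate}
In particular, $-\nabla V=F_0$ on $\Gamma$, so $\Gamma$ contains non-critical points.

\smallskip
\underline{Step 2: The system.}
We use the gate $a=\omega(P)$. For $e\in\R$, let
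\[
G(x,e)=F_1(x)+\chi(R)\,\chi(e/R)\,e\,R^{s-1}b(x),\qquad R=R(x),
\]
if $x\in\cT^*$, and $G(x,e)=0$ otherwise. The functions $\chi_n(R)=\chi(2^{n-1}R)-\chi(2^nR)$, $n\ge0$, are non-negative and sum to one on $(0,1]$. They vanish unless $1/2\le2^nR\le3/2$. By (G2), the functions
\[
H_n(x,e)=\chi(e)\,\chi_n(R(x))\,G(x,e),
\]
extended by zero, are smooth, are supported in a fixed ball, and satisfy $|D^mH_n|\le C_m2^{n(m-s)}$. By Lemma~\ref{lem:calculus},
\[
h(M,Z)=\sum_{n\ge0}w_n(Z)H_n(M/Z),\qquad M\in\R^{d+1},
\]
is bounded, and so is each of its derivatives. Put $C_0=\sup|F_0|+\sup|h|$ and $K=4(C_0+1)$.

Choose $L_1$ with $\cT\subset(-L_1,L_1)^d$. Let $\iota\colon\R\to\R$ be smooth and non-decreasing, with compactly supported derivative, and equal to the identity on $[-L_1,L_1]$. We apply it to vectors coordinatewise, so that $F_1\circ\iota=F_1$.

The fast variable is $(U,Q,M,Z)\in\R^{d+6}$. On the fast time-scale it solves \eqref{eq:amp} and \eqref{eq:U}, with
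\[
dQ=(\iota(X^1)-Q)\,d\tau,\qquad I=\Big(\iota(X),\ \frac{\iota(\iota(X^1)-Q)}{KP}\Big).
\]
Only the product $aI$ enters the equation, and we set it to zero when $P\le1$. The slow drift is
\[
f=F_0(X)+h(M,Z)+K(U^1-U^2)\,e_1 .
\]
Assumption~\ref{assu:smooth} is satisfied.

To obtain dissipativity, order the fast coordinates in the blocks $U^1$, $U^2$, $U^3$, $Q$, $(M,Z)$. The drift of each block is minus that block plus a Lipschitz function of $x$ and of the earlier blocks. Multiplying the $j$-th block by the $j$-th power of a small constant makes these couplings as weak as we like. After this linear change of coordinates, \eqref{eq:constants} holds with $L_\sigma=\varsigma$ and $\beta_0$ arbitrarily close to $1$. Hence the system is $p$-dissipative. The change does not affect $X$, and we keep the original coordinates below.

With $x$ frozen, $Q=\iota(x_1)$ and $M=Z\cdot(\iota(x),0)$ give a stationary solution. Since $U$ is centered,
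\[
\bar f(x)=F_0(x)+\sum_nH_n(\iota(x),0)=F_0(x)+F_1(x)=-\nabla V(x).
\]

\smallskip
\underline{Step 3: A good event and the initial condition.}
Shift time so that the process starts at $t_0$ and $\eps_t=t^{-q}$. The fast time is $\tau=\tau(t)=t^{1+q}/(1+q)$, so $dt=\eps\,d\tau$. We index processes by $t$ or $\tau$ as convenient. Put
\[
\rho_t=\eps_t^{1/\gamma},\qquad c_1=(3\nu_+)^{-1/\gamma}\le1/2 .
\]
Since $\gamma>1$, we can fix $\eta\in(0,1)$ with $\eps_t\tau^{2\eta}=o(\rho_t)$. The function $\rho$ is a constant multiple of $\tau^{-\alpha}$, where $\alpha=q/(\gamma(1+q))<1/s$. By Lemma~\ref{lem:paths}, there are a constant $c>0$, a deterministic $t_\delta$, and an event $\Omega_\delta$ of probability at least $1-\delta$ on which, for all $t,T\ge t_\delta$,
\begin{gather}
|U_\tau|\le\tau^\eta,\qquad Z_\tau>0,\qquad
\int_{-\infty}^{\tau-\tau^\eta}\cE_{\tau',\tau}a_{\tau'}\,d\tau'\le e^{-\tau^\eta/2}Z_\tau,\label{eq:good1}\\
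\operatorname{Leb}\{t\in[T,2T]:Z_t\ge9/(c_1\rho_t)\}\ge c\,T\rho_T^s .\label{eq:good2}
\end{gather}
For \eqref{eq:good2}, we used that $2\tau(T)\le\tau(2T)$ and that $dt\ge\eps_{2T}\,d\tau$ on $[T,2T]$.

Let $t_0\ge t_\delta$ be large and pick $x_0$ with $R(x_0)=\rho_{t_0}$. At time $t_0$, give $(U,Z)$ its stationary value and set
\[
X=x_0,\qquad Q=X^1-K\eps_{t_0}P,\qquad M=Z\cdot(x_0,\eps_{t_0}).
\]
We show that $X$ behaves as claimed on $\Omega_\delta$. This suffices: the initial value is independent of the later Brownian increments, so conditioning on it yields a deterministic initial value with success probability at least $1-\delta$.

From now on we argue pathwise on $\Omega_\delta$. Constants do not depend on $t_0$, and $o(\cdot)$ refers to $t\to\infty$, uniformly on $\Omega_\delta$ and in $t_0\le t$. Every $o(1)$ term is therefore small for all $t\ge t_0$ once $t_0$ is large.

\smallskip
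\underline{Step 4: The fast variables record $X_t$ and $\eps_t$.}
We have $(U^1-U^2)\,dt=\eps\,dU^2$. Integration by parts and \eqref{eq:good1} show that the improper integral $\int_t^\infty(U^1-U^2)\,dt'$ exists and is $O(\eps_t\tau^\eta)$. Thus $\tilde X_t=X_t+Ke_1\int_t^\infty(U^1-U^2)\,dt'$ satisfies
\begin{equation}\label{eq:tilde}
\frac{d\tilde X_t}{dt}=F_0(X_t)+h(M_t,Z_t),\qquad|\tilde X_t-X_t|=o(\rho_t).
\end{equation}
Put $R_t=R(\tilde X_t)$, so that $R_{t_0}=(1+o(1))\rho_{t_0}$. Let $t^*>t_0$ be the first time at which $R_t\notin(c_1\rho_t/2,2\rho_t)$. In Steps 4 and 5 we consider $t\le t^*$. Then $X_t\in\cT$ and $\iota(X_t)=X_t$.

Let $E=(X^1-Q)/\eps-KP$, which vanishes at $t_0$. Since $dP=dU^2-P\,d\tau$, the oscillating terms cancel and
\[
\frac{dE}{d\tau}=\langle F_0+h,e_1\rangle-E+qt^{-1-q}(E+KP).
\]
For large $t_0$ we have $qt^{-1-q}\le1/2$ and $qt^{-1-q}K|P|\le1$. Hence $|E|\le2(C_0+1)=K/2$. In particular $X^1-Q=o(1)$. Whenever $a>0$ we have $P>1$, so the last coordinate of $I$ equals
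\[
\eps\Big(1+\frac{E}{KP}\Big)\in\Big[\frac\eps2,\frac{3\eps}2\Big].
\]

Write $M_t/Z_t=(\xi_t,e_t)\in\R^d\times\R$, and set $I=(x_0,\eps_{t_0})$ before the initial time. Variation of constants and \eqref{eq:Z} give $M_\tau=\int_{-\infty}^\tau\cE_{\tau',\tau}a_{\tau'}I_{\tau'}\,d\tau'$. So $(\xi_t,e_t)$ is a weighted average of past inputs, taken only over times with $a>0$. These inputs are uniformly bounded. By \eqref{eq:good1}, times before $\tau-\tau^\eta$ have total weight $o(\eps_t)$. During the remaining time, $\eps$ changes by a factor $1+o(1)$ and $X$ moves by $O(\eps_t\tau^{2\eta})$. Consequently,
\begin{equation}\label{eq:record}
|\xi_t-\tilde X_t|=o(\rho_t),\qquad\eps_t/3\le e_t\le2\eps_t .
\end{equation}

\smallskip
\underline{Step 5: The distance from $\Gamma$.}
By \eqref{eq:record} and (G2), we have $R(\xi_t)=(1+o(1))R_t$ and $e_t=o(R_t)$. The cut-offs $\chi(e)$, $\chi(R)$ and $\chi(e/R)$ therefore equal one. Define
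\[
\bar w_t=\sum_nw_n(Z_t)\chi_n(R(\xi_t))\ge0,\qquad
\nu_t=\frac{e_t}{R_t^\gamma}\in\Big[\frac13\Big(\frac{\rho_t}{R_t}\Big)^\gamma,\,2\Big(\frac{\rho_t}{R_t}\Big)^\gamma\Big].
\]
Then $h(M_t,Z_t)=\bar w_tG(\xi_t,e_t)$. Since $\nu_t$ is bounded, (G2) gives $|D_xG(\cdot,e_t)|\le CR_t^{r-1}$ on the segment from $\xi_t$ to $\tilde X_t$. Hence
\begin{equation}\label{eq:effective}
\frac{d\tilde X_t}{dt}=F_0(X_t)+\bar w_tR_t^r\big(J_{\nu_t}(\tilde X_t)+o(1)\big).
\end{equation}
By (G1), $F_0(X_t)$ is orthogonal to $\nabla R(\tilde X_t)$ and has a non-negative inner product with $\nabla\theta(\tilde X_t)$.

If $Z_t\ge9/(c_1\rho_t)$, then $Z_t\ge3/R(\xi_t)$. In that case $\omega(2^{-n}Z_t)=1$ for all $n$ that contribute to $\bar w_t$, and \eqref{eq:pi} gives $\bar w_t\ge c\rho_t^{-p}$. With \eqref{eq:good2}, we obtain
\begin{equation}\label{eq:clock}
\int_T^{2T}\bar w_t\,dt\ge c\,T\rho_T^{s-p}\qquad\text{whenever }[T,2T]\subset[t_0,t^*].
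\end{equation}
Moreover, (G3) and \eqref{eq:effective} yield
\begin{equation}\label{eq:radial}
\dot R_t\ge0\ \text{ if }R_t\le c_1\rho_t,\qquad\dot R_t\le-\tfrac12\bar w_tR_t^r\ \text{ if }R_t\ge\rho_t .
\end{equation}
As $\rho$ decreases, the first inequality implies $R_t\ge c_1\rho_t$ up to time $t^*$.

For the upper bound, note that $R>\rho$ cannot hold throughout an interval $[T,2T]\subset[t_0,t^*]$. Otherwise, by \eqref{eq:clock} and \eqref{eq:radial}, $R$ would fall by at least $cT\rho_T^{r+s-p}$, which exceeds $1$ for large $t_0$ by \eqref{eq:exponents}. Now suppose that $R_t>\rho_t$. Let $t'$ be the last earlier time with $R\le\rho$, or $t'=t_0$ if there is none. Then $t'\ge t/2$, and $R$ is non-increasing on $[t',t]$. Since $q/\gamma<1/2$,
\[
R_t\le R_{t'}\le(1+o(1))\rho_{t'}\le(1+o(1))2^{q/\gamma}\rho_t\le\tfrac32\rho_t .
\]
Thus $c_1\rho_t\le R_t\le\frac32\rho_t$ up to time $t^*$, which forces $t^*=\infty$.

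\smallskip
\underline{Step 6: Circulation.}
For all $t\ge t_0$ we now have $\nu_t\ge2^{-\gamma}/3\ge2^{-d}$. Let $\theta_t$ be a continuous real lift of $\theta(\tilde X_t)$. By (G2), (G3) and \eqref{eq:effective},
\[
\dot\theta_t\ge\tfrac12\bar w_tR_t^r|\nabla\theta(\tilde X_t)|\ge c\,\bar w_t\rho_t^{r+d-1}.
\]
By \eqref{eq:clock}, $\theta_{2T}-\theta_T\ge cT\rho_T^{d-1+r+s-p}$, which tends to infinity by \eqref{eq:exponents}. So $\theta_t\to\infty$ while $R_t\to0$. Since $(\theta,u)$ is a homeomorphism and $X_t-\tilde X_t\to0$, the path $X$ is bounded and its limit set is $\Gamma$.

Finally, only indices with $2^{-n}$ comparable to $\rho_t$ contribute to $h(M_t,Z_t)$. By \eqref{eq:pi}, $|h(M_t,Z_t)|\le\rho_t^{s-\kappa-o(1)}\to0$. Also $F_1(\tilde X_t)\to0$. Thus \eqref{eq:tilde} reads $d\tilde X_t/dt=\bar f(\tilde X_t)+o(1)$. By Gr\"onwall's lemma, $\tilde X$ is an asymptotic pseudo-trajectory, and hence so is $X$.
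\end{proof}

\section{Auxiliary Results}

It remains to prove the regularity estimate, the properties of $Z$, and the existence of the landscape.

\subsection{Derivatives of the frozen flow}
For a continuous process $\zeta$ and $s\ge1$, put
\[
\|\zeta\|_{(s)}=\sup_{n\in\mathbb N_0}\Big\|\sup_{t\in[n,n+1]}|\zeta_t|\Big\|_{L^s}.
\]
These norms satisfy H\"older's inequality. In this subsection, $W^1,\dots,W^{d'}$ are the coordinates of $W$, and $dW^0=dt$.

\begin{lemma}\label{lem:linear}
Let $r\ge2$ and $\beta>0$. Let $A_0,\dots,A_{d'}$ be bounded, progressively measurable matrix processes such that, for all $v$,
\[
\langle v,A_0v\rangle+\tfrac{r-1}2\sum_{k\ge1}|A_kv|^2\le-\beta|v|^2 .
\]
Let $d\zeta=\sum_{k\ge0}(A_k\zeta+a_k)\,dW^k$, with $\zeta_0$ deterministic and $a_k$ continuous and adapted. Then, for $1\le s\le r$,
\[
\|\zeta\|_{(s)}\le C\Big(|\zeta_0|+\sum_k\|a_k\|_{(s)}\Big),
\]
where $C$ depends only on $s$, $\beta$, $d'$ and the bound on the $A_k$.
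\end{lemma}

\begin{proof}
Put $S=\sum_k\|a_k\|_{(s)}$. On an interval $[t,t+h]\subset[n,n+1]$, the BDG inequality gives, after localization,
\[
\|\sup|\zeta|\|_{L^s}\le\|\zeta_t\|_{L^s}+C\sqrt h\,\big(\|\sup|\zeta|\|_{L^s}+S\big).
\]
Choose $h$ with $C\sqrt h\le1/2$ and iterate to obtain
\begin{equation}\label{eq:unit}
\Big\|\sup_{[n,n+1]}|\zeta|\Big\|_{L^s}\le C(\|\zeta_n\|_{L^s}+S).
\end{equation}
On $[n,n+1]$, write $\zeta=\zeta'+\zeta''$, where $\zeta'$ solves the homogeneous equation with $\zeta'_n=\zeta_n$. By It\^o's formula, $e^{r\beta t}|\zeta'_t|^r$ is a non-negative local supermartingale. Hence $\E[|\zeta'_{n+1}|^r\mid\mathcal F_n]\le e^{-r\beta}|\zeta_n|^r$, and the conditional Jensen inequality gives $\|\zeta'_{n+1}\|_{L^s}\le e^{-\beta}\|\zeta_n\|_{L^s}$. Applying \eqref{eq:unit} to $\zeta''$, we get
\[
\|\zeta_{n+1}\|_{L^s}\le e^{-\beta}\|\zeta_n\|_{L^s}+CS .
\]
Iterate this inequality and use \eqref{eq:unit} once more.
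\end{proof}

\begin{lemma}\label{lem:regularity}
For every smooth $p$-dissipative system, there is a non-integer $r>p$ such that $\bar f\in C_b^r$ and $\Phi$ is locally of class $C^{r'}$ for all $r'<r$.
\end{lemma}

\begin{proof}
Since $\sigma$ is Lipschitz, the system is $r$-dissipative for some $r=m+\alpha>p$ with $m\in\mathbb N$ and $\alpha\in(0,1)$; see \cite[Remark~1.4]{KM}. Put $z=(x,y)$ and $\Xi_t=(x,\hat Y_t^{x,y})$, and let $D$ denote differentiation in $z$. Under Assumption~\ref{assu:smooth}, $\Xi$ has a version that is smooth in $z$. Its derivatives solve the formally differentiated equations and have moments of all orders, locally uniformly in $(t,z)$; see \cite[Section~4.6]{Ku}.

Let $\varphi$ be $f$, $g$ or a column $\sigma_k$ of $\sigma$. The chain rule gives
\begin{equation}\label{eq:chain}
D^j[\varphi(\Xi)]=D_y\varphi(\Xi)\,D^j\hat Y+\mathcal R_j^\varphi .
\end{equation}
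Here $\mathcal R_1^\varphi=(D_x\varphi(\Xi),0)$. For $j\ge2$, $\mathcal R_j^\varphi$ is a finite sum of terms $(D^l\varphi)(\Xi)(D^{j_1}\Xi,\dots,D^{j_l}\Xi)$ with $l\ge2$, $j_i\ge1$ and $j_1+\dots+j_l=j$.

Each partial derivative of $\hat Y$ thus solves an equation as in Lemma~\ref{lem:linear}, with $A_0=D_yg(\Xi)$ and $A_k=D_y\sigma_k(\Xi)$. The hypothesis on these matrices follows from $r$-dissipativity by letting $y_2\to y_1$. H\"older's inequality and induction on $j$ give, uniformly in $z$,
\begin{equation}\label{eq:jets}
\|D^j\Xi\|_{(r/j)}\le C,\qquad1\le j\le m .
\end{equation}

Let $\Delta$ denote the difference of the values at two points $z,z'$ at distance $h$. Integrating $D\Xi$ along the segment gives $\|\Delta\Xi\|_{(r)}\le Ch$. For $l\ge1$, the function $D^l\varphi$ is bounded and Lipschitz, hence $\alpha$-H\"older. Therefore
\begin{equation}\label{eq:coeff}
\|\Delta[(D^l\varphi)(\Xi)]\|_{(r/\alpha)}\le Ch^\alpha .
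\end{equation}
We claim that
\begin{equation}\label{eq:holder}
\|\Delta D^j\Xi\|_{(r/(j+\alpha))}\le Ch^\alpha,\qquad1\le j\le m .
\end{equation}
The process $\Delta D^j\hat Y$ starts at zero and solves the linear equation at $z$ with forcing terms
\[
\Delta[D_y\varphi(\Xi)]\,D^j\hat Y^{z'}+\Delta\mathcal R_j^\varphi,\qquad\varphi=g,\sigma_1,\dots,\sigma_{d'} .
\]
By telescoping, each of them is a sum of products with exactly one difference factor. Estimate the factors by \eqref{eq:jets}, \eqref{eq:coeff}, and \eqref{eq:holder} for smaller $j$. The reciprocals of the exponents add up to at most $(j+\alpha)/r\le1$. So Lemma~\ref{lem:linear} applies with $s=r/(j+\alpha)$, and \eqref{eq:holder} follows by induction.

Now apply the same estimates to \eqref{eq:chain} with $\varphi=f$ and take expectations. This shows that the gradient of $f_t(z)=\E f(\Xi_t)$ is bounded in $C_b^{r-1}$, uniformly in $t$. By \eqref{eq:mixing} and the Arzel\`a--Ascoli theorem, $\bar f\in C_b^r$. On any ball, $f_t-\bar f$ is therefore bounded in $C^r$ and of order $e^{-\beta t}$ in $C^0$. By interpolation, its $C^{r'}$ norm is $O(e^{-\beta(1-r'/r)t})$. Integration in $t$ gives the statement about $\Phi$.
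\end{proof}

\subsection{Properties of the magnifying factor}
We use the notation of Section~\ref{sec:proofs}. The process $P$ is continuous, stationary and Gaussian, with positive variance. Hence there is an $\ell\in(0,1]$ with $\P(\min_{[0,\ell]}P>4)>0$. Call an interval of length $\ell$ \emph{active} if $a=1$ on it.

For $z\ge2$, put $\vartheta=\log z/(1+\varsigma^2/2)$. Let $\cA_\tau(z)$ be the event that
\[
\cE_{\tau',\tau''}\ge z/\ell\quad\text{for all }\tau'\in[\tau,\tau+\ell],\ \tau''\in[\tau+\ell+\vartheta,\tau+\ell+\vartheta+1].
\]
If $[\tau,\tau+\ell]$ is active and $\cA_\tau(z)$ occurs, then $Z\ge z$ on the second interval, by \eqref{eq:Z}.

\begin{lemma}\label{lem:tail}
As $z\to\infty$, $\P(\cA_\tau(z))\ge z^{-\kappa-o(1)}$. Moreover, \eqref{eq:pi} holds for both gates.
\end{lemma}

\begin{proof}
Split $\cE_{\tau',\tau''}$ at the times $\tau+\ell$ and $\tau+\ell+\vartheta$ into three independent factors. With a positive probability that does not depend on $z$, both outer factors are at least $1/2$ for all $\tau',\tau''$. The middle factor is at least $4z/\ell$ with probability
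\[
\P\big(\varsigma W^2_\vartheta\ge2\log z+\log(4/\ell)\big)=\exp\Big(-(1+o(1))\frac{2\log^2z}{\varsigma^2\vartheta}\Big)=z^{-\kappa+o(1)},
\]
because $\kappa=1+2/\varsigma^2$. The gate is independent of $W^2$, and $[0,\ell]$ is active with positive probability. By stationarity, $\P(Z_0\ge z)\ge z^{-\kappa-o(1)}$.

On the other hand, $\|\cE_{\tau',\tau}\|_{L^p}=e^{-(1-(p-1)\varsigma^2/2)(\tau-\tau')}$, so $Z_0\in L^p$ by Minkowski's inequality. Now use $\P(Z_0\ge2^{n+1})\le\pi_n\le\P(Z_0\ge2^n)$.
\end{proof}

\begin{lemma}\label{lem:calculus}
Let $s>\kappa$. Let $H_n$, $n\ge0$, be smooth functions, each constant outside one fixed ball, with $|D^mH_n|\le C_m2^{n(m-s)}$ for all $m\ge0$. Then $\sum_nw_n(z)H_n(y/z)$, taken to be zero for $z\le1$, is smooth in $(y,z)$. It is bounded, as is each of its derivatives. The bounds depend on $(H_n)$ only through the ball and the constants $C_m$.
\end{lemma}

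\begin{proof}
The $n$-th term vanishes unless $z\ge2^n$. There, $H_n(y/z)$ is constant outside a cone $|y|\le Cz$. On this cone, the derivatives of $y/z$ of order $j\ge1$ are $O(z^{-j})=O(2^{-nj})$. By the chain rule, every derivative of $H_n(y/z)$ is $O(2^{-ns})$. Every derivative of $w_n$ is $O(1/\pi_n)$, and $\sum_n2^{-ns}/\pi_n<\infty$ by \eqref{eq:pi}.
\end{proof}

\begin{lemma}\label{lem:paths}
Let $a=\omega(P)$, $\eta\in(0,1)$, $s>\kappa$, $0<\alpha<1/s$ and $C_1>0$. Almost surely, for all sufficiently large $\tau$, the bounds \eqref{eq:good1} hold and
\[
\operatorname{Leb}\{\tau'\in[\tau,2\tau]:Z_{\tau'}\ge C_1\tau^\alpha\}\ge\tau^{1-\alpha s}.
\]
\end{lemma}

\begin{proof}
The variables $\sup_{[n,n+1]}|U|$ are identically distributed with Gaussian tails. The bound on $U$ follows from the Borel--Cantelli lemma.

\underline{Active intervals.} We claim that, for each $\eta'\in(0,1)$, almost surely $[\tau-\tau^{\eta'},\tau]$ contains an active interval for all large $\tau$. Take $\lfloor n^{\eta'/3}\rfloor$ consecutive blocks of length $n^{\eta'/3}$ ending at the integer $n$. In each block, write $U$ as the solution of \eqref{eq:U} restarted from zero plus an exponentially decaying remainder. The restarted solutions are independent. For large $n$, the $P$-component of each of them is at least $3$ during the last $\ell$ time units of its block with probability at least some $c>0$, by the choice of $\ell$. By Borel--Cantelli, this happens in at least one block for all large $n$. By the bound on $U$, the remainder eventually changes $P$ by at most $1$ there. This proves the claim.

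\underline{Memory.} Take $\eta'=\eta/2$. Gaussian tail bounds and a union bound over pairs of integer times show that
\[
|W^2_\tau-W^2_{\tau'}|^2\le C_W(1+\tau-\tau')\log(2+\tau),\qquad0\le\tau'\le\tau,
\]
with an almost surely finite random constant $C_W$. By Young's inequality, for large $\tau$ and all $\tau'\in[0,\tau]$,
\[
-(1+\varsigma^2)(\tau-\tau')-\tau^{\eta'}\le\log\cE_{\tau',\tau}\le-(\tau-\tau')+\tau^{\eta'}.
\]
The integral in \eqref{eq:good1} is therefore at most $(Z_0+1)\exp(-\tau^\eta+\tau^{\eta'})$. An active interval in $[\tau-\tau^{\eta'},\tau]$ gives $Z_\tau\ge\ell\exp(-(2+\varsigma^2)\tau^{\eta'})$. Together, these bounds prove \eqref{eq:good1}.

\underline{Occupation time.} Take $0<\eta'<\alpha(s-\kappa)$ and condition on $W^1$. For large $n$, there are at least $cn^{1-\eta'}$ active intervals $[\tau_j,\tau_j+\ell]\subset[n,3n/2]$ with $\tau_{j+1}-\tau_j\ge n^{\eta'}$. Since $\vartheta=O(\log n)$ for $z=C_1n^\alpha$, the events $\cA_{\tau_j}(C_1n^\alpha)$ are conditionally independent. By Lemma~\ref{lem:tail}, the expected number of them that occur is at least
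\[
n^{1-\eta'-\alpha\kappa-o(1)}\ge2n^{1-\alpha s}.
\]
By Chernoff's bound, fewer than $n^{1-\alpha s}$ occur with probability at most $\exp(-n^{1-\alpha s}/4)$, which is summable. The events that occur give disjoint unit intervals in $[n,2n-2]$ on which $Z\ge C_1n^\alpha$. Apply Borel--Cantelli and take $n=\lceil\tau\rceil$.
\end{proof}

\subsection{Construction of the landscape}
The function $v$ below is a version of Whitney's example \cite{Wh}. We build it together with coordinates that straighten its arc, by iterating one diffeomorphism in the manner of Gehring and V\"ais\"al\"a \cite{GV}. The iteration is anisotropic, so that the transversal coordinate stays Lipschitz.

\begin{lemma}\label{lem:landscape}
Let $d\ge3$ and $1<r<d-1$. There are $\cT$, $(\theta,u)$, $V$, $F_0$, $F_1$ and $b$ as described in Step~1 of the proof of Theorem~\ref{th:threshold}(ii).
\end{lemma}

\begin{proof}
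Take a smooth closed planar curve of length $L$ that contains the segment $[-5,5]e_1$ and has an embedded closed tubular neighborhood $\cT$ of radius $2$. Start with the usual tubular coordinates $(\theta,u)$, chosen to equal $(x_1,x')$ on the straight part $\{|x_1|\le5,\ |x'|\le2\}$. We modify them only in the closed unit ball $\cB$.

\underline{The generating step.}
For a constant $c_d\in(0,1/4]$ and every $N$, the interior of $\cB$ contains $N$ disjoint closed balls of radius $\lambda=c_dN^{-1/d}$. Write them as $S_i(\cB)$, where $S_i$ is a translate of $x\mapsto\lambda x$. Since $r+1<d$, we can fix $N$ so large that
\begin{equation}\label{eq:ratios}
\lambda^d\le\frac1{4N},\qquad\frac1N\le\lambda^{r+1}.
\end{equation}
Put $m_i=-\frac12+\frac{i-1/2}N$ and $A_i(x)=(m_i+\frac{x_1}{4N},\lambda x')$. The ellipsoids $A_i(\cB)$ are also disjoint and lie in the interior of $\cB$.

There is a diffeomorphism $\psi=(\psi_1,\psi')$ of $\R^d$ that is the identity outside a compact subset of $\operatorname{int}\cB$ and equals $A_i\circ S_i^{-1}$ near $S_i(\cB)$ for each $i$. To obtain it, shrink slightly enlarged copies of the balls, move them without collisions to the points $m_ie_1$, and expand them linearly. Then apply the isotopy extension theorem \cite[Chapter~8]{Hi}.

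Let $\phi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. Define
\[
v_0(x)=\chi(|x'|)\,\frac1N\sum_{i=1}^N\phi\big(4N(x_1-m_i)\big)+\big(1-\chi(|x'|)\big)\phi(x_1).
\]
Both the staircase and $\phi(x_1)$ equal $0$ for $x_1\le-1/2$ and $1$ for $x_1\ge1/2$. It follows that
\begin{equation}\label{eq:glue}
v_0(x)=\phi(x_1)\ \text{ near }\partial\cB,\qquad v_0(A_i(x))=\frac{i-1+\phi(x_1)}N\ \text{ near }\cB .
\end{equation}
Put $\cD=\cB\setminus\bigcup_iS_i(\operatorname{int}\cB)$. A point of $\psi(\cD)$ with $|x'|<\lambda/2$ satisfies $4N|x_1-m_i|>\sqrt3/2$ for all $i$, because it lies outside the open ellipsoids. So $v_0$ is constant near every such point.

\underline{Iteration.}
For a word $\bi=(i_1,\dots,i_n)$ with $n\ge0$, let $S_\bi=S_{i_1}\circ\dots\circ S_{i_n}$, define $A_\bi$ likewise, and put $c_\bi=\sum_j(i_j-1)N^{-j}$. On $S_\bi(\cD)$, set
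\[
(\theta,u)=A_\bi\circ\psi\circ S_\bi^{-1},\qquad v=c_\bi+N^{-n}v_0\circ\psi\circ S_\bi^{-1}.
\]
Outside $\cB$, let $v=\phi(x_1)-\phi(x_1-3)$ on the straight part and $v=0$ on the rest of $\cT$. By the choice of $\psi$ and by \eqref{eq:glue}, adjacent formulas agree near each interface. Thus $\theta$, $u$ and $v$ are smooth off the Cantor set $\mathcal C=\bigcap_n\bigcup_{|\bi|=n}S_\bi(\cB)$.

Nested ellipsoids $A_\bi(\cB)$ shrink to points of the axis, and distinct infinite words give distinct points. Hence $(\theta,u)$ extends to a homeomorphism on $\cT$, with $\mathcal C\subset\Gamma$.

If we stop the iteration at level $n$ and use $c_\bi+N^{-n}\phi((S_\bi^{-1}x)_1)$ on $S_\bi(\cB)$, we get a smooth approximation of $v$. Consecutive approximations differ by $O((N\lambda)^{-n})$ in $C^1$, and $N\lambda>1$. Their gradients on $\mathcal C$ are also $O((N\lambda)^{-n})$. So $v$ extends to a $C^1$ function with $\nabla v=0$ on $\mathcal C$. It takes values in $[0,1]$ and attains both endpoints on $\Gamma$, whence $v(\Gamma)=[0,1]$.

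\underline{Estimates.}
On $S_\bi(\cD)$ with $|\bi|=n$, we have
\[
u=\lambda^n\psi'\circ S_\bi^{-1},\qquad R\le\lambda^n,\qquad\nabla\theta=(4N\lambda)^{-n}(\nabla\psi_1)\circ S_\bi^{-1}.
\]
Let $\mathbf t$ be the unit field with $Du\,\mathbf t=0$ and $\langle\nabla\theta,\mathbf t\rangle>0$. It is the normalization of $((D\psi)^{-1}e_1)\circ S_\bi^{-1}$. Each derivative of $\psi$ is bounded, as is $(D\psi)^{-1}$, and each differentiation costs a factor $\lambda^{-n}\le R^{-1}$. Using \eqref{eq:ratios} for the bound on $|\nabla\theta|$, we obtain on $\cT^*\cap\cB$
\begin{gather*}
|D^mR|\le C_mR^{1-m},\qquad|\nabla R|\ge c,\qquad|D^m\mathbf t|\le C_mR^{-m},\\
|\nabla\theta|\ge cR^{d-1},\qquad\langle\nabla\theta,\mathbf t\rangle\ge c|\nabla\theta| .
\end{gather*}
The same bounds hold on $\cT^*\setminus\cB$, where the coordinates are the tubular ones. On $S_\bi(\cD)$, the derivatives of $v$ vanish unless $\lambda^{n+1}/2\le R\le\lambda^n$, and $|D^mv|\le C_mN^{-n}\lambda^{-nm}$ for $m\ge1$. By \eqref{eq:ratios},
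\[
|D^mv|\le C_mR^{r+1-m}\quad\text{on }\cT^*\cap\cB,\qquad m\ge1 .
\]

\underline{The vector fields.}
With constants $\Lambda_1,\Lambda_2>0$ to be chosen, define
\[
V=\chi(R)\big(v+\Lambda_1R^{r+1}\big),\qquad b=\nabla R+\Lambda_2\mathbf t,
\]
and extend $V$ by zero outside $\cT$. Since $\nabla R$ is bounded, $V\in C_c^1(\R^d)$. Let $F_0=\chi(|x'|)\phi'(x_1-3)e_1$ and $F_1=-\nabla V-F_0$. Then (G1) holds. On $\{R<1/2\}$ we have
\[
F_1=-\mathbf 1_\cB\nabla v-\Lambda_1\nabla(R^{r+1}),
\]
which vanishes on $\Gamma$. Together with the estimates above, this gives (G2).

On $\{0<R<1/2\}$, the identity $\langle\nabla R,\mathbf t\rangle=0$ implies
\[
\big|\langle\nabla R,J_\nu\rangle-(\nu-\Lambda_1(r+1))|\nabla R|^2\big|\le C,
\]
with $C$ independent of $\Lambda_1$, $\Lambda_2$ and $\nu$. The first two inequalities in (G3) follow by choosing first $\Lambda_1$ and then $\nu_+$ large. With $\Lambda_1$ fixed,
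\[
\langle\nabla\theta,J_\nu\rangle\ge\big(\nu(c\Lambda_2-C)-C\big)|\nabla\theta| ,
\]
and the third inequality follows by choosing $\Lambda_2$ large.
\end{proof}

\begin{thebibliography}{KM26}

\bibitem[Be99]{Be} M.~Bena\"im, \emph{Dynamics of stochastic approximation algorithms}, S\'eminaire de Probabilit\'es XXXIII, Lecture Notes in Math. 1709, Springer, 1999, 1--68.

\bibitem[BH96]{BH} M.~Bena\"im and M.~W.~Hirsch, \emph{Asymptotic pseudotrajectories and chain recurrent flows, with applications}, J. Dynam. Differential Equations 8 (1996), 141--176.

\bibitem[Du90]{Du} D.~Dufresne, \emph{The distribution of a perpetuity, with applications to risk theory and pension funding}, Scand. Actuar. J. (1990), 39--79.

\bibitem[Fu26]{Fu} J.~Fu, \emph{Linear response for contracting on average iterated function systems}, arXiv:2604.13111.

\bibitem[GV73]{GV} F.~W.~Gehring and J.~V\"ais\"al\"a, \emph{Hausdorff dimension and quasiconformal mappings}, J. London Math. Soc. (2) 6 (1973), 504--512.

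\bibitem[Ha16]{Ha} G.~H.~Hardy, \emph{Weierstrass's non-differentiable function}, Trans. Amer. Math. Soc. 17 (1916), 301--325.

\bibitem[Hi76]{Hi} M.~W.~Hirsch, \emph{Differential Topology}, Springer, 1976.

\bibitem[Hu95]{Hu} M.~Hurley, \emph{Chain recurrence, semiflows, and gradients}, J. Dynam. Differential Equations 7 (1995), 437--456.

\bibitem[Ke73]{Ke} H.~Kesten, \emph{Random difference equations and renewal theory for products of random matrices}, Acta Math. 131 (1973), 207--248.

\bibitem[Kh68]{Kh} R.~Z.~Khasminskii, \emph{On the principle of averaging the It\^o's stochastic differential equations}, Kybernetika 4 (1968), 260--279.

\bibitem[KM26]{KM} S.~Kassing and A.~Miwa, \emph{Strong averaging principle and long-time dynamics for fast-slow SDEs with increasing time-scale separation and degenerate noise}, arXiv:2608.23462.

\bibitem[Ku90]{Ku} H.~Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

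\bibitem[LS20]{LS} X.-M.~Li and J.~Sieber, \emph{Slow-fast systems with fractional environment and dynamics}, arXiv:2012.01910.

\bibitem[Mo39]{Mo} A.~P.~Morse, \emph{The behavior of a function on its critical set}, Ann. of Math. 40 (1939), 62--70.

\bibitem[Po26]{Dini} \emph{Poisson equations under sharp Dini conditions and limit theorems for multiscale degenerate diffusions}, preprint, arXiv:2612.21137.

\bibitem[PV03]{PV} E.~Pardoux and A.~Yu.~Veretennikov, \emph{On Poisson equation and diffusion approximation 2}, Ann. Probab. 31 (2003), 1166--1192.

\bibitem[RZ20]{RZ} R.~R\'ios-Zertuche, \emph{Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions}, arXiv:2007.11699.

\bibitem[St93]{St} E.~M.~Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

\bibitem[TD17]{TD} V.~B.~Tadi\'c and A.~Doucet, \emph{Asymptotic bias of stochastic gradient search}, arXiv:1709.00291.

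\bibitem[Wh35]{Wh} H.~Whitney, \emph{A function not constant on a connected set of critical points}, Duke Math. J. 1 (1935), 514--517.

\end{thebibliography}

\end{document}
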